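\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,float}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\N}{N}
\DeclareMathOperator{\IW}{IW}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\Sig}{\Sigma}
\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\cA}{\mathcal A}\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}\newcommand{\cH}{\mathcal H}

\title{\bf Factorial Bayesian Causal Trees with Exponentially Many Treatments:\\
a sharp overlap inequality and minimax posterior contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

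\begin{document}
\maketitle

\begin{abstract}\noindent
A study with $T$ binary treatments has $2^T$ treatment cells, and almost all of them are empty once $T$ is much larger than $\log n$. The contraction theorem of Sarti (2026) for factorial causal forests requires fixed $T$ and a lower bound on every cell probability, and leaves $T\to\infty$ open. We treat that regime. Suppose that each treatment has probability in $[\eta,1-\eta]$ given the covariates and the other treatments, and that the active effects lie in an unknown hereditary family of size $s$. We prove that extrapolating to any cell inflates squared error by at most $s^\gamma$, where $\gamma=\max\{2,\log_2(1/\eta)\}$, whatever the number of treatments and their dependence. The exponent is sharp for every $\eta<1/2$. We then construct a conjugate tree prior whose posterior draws, after pruning, contract around each $\alpha$-smooth main effect at the rate $(s^\gamma/n)^{\alpha/(2\alpha+d)}$, with no logarithmic factor, for $s$ and $\log T$ up to a small power of $n$. Interactions of every order have a similar explicit rate, and we prove matching minimax lower bounds. A weaker bound covers unpruned independent forests.

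\smallskip\noindent Keywords: Bayesian causal forest; factorial experiments; heredity; overlap; posterior contraction; minimax rate.
\end{abstract}

\section{Introduction}
Suppose that a health registry records, for each patient, which of several hundred drugs were prescribed and how a panel of laboratory values responded. An epidemiologist wants the effect of one drug, and its interaction with a second, as functions of age and body mass. Few drugs matter for these outcomes, but she does not know which. Prescriptions depend on one another, and nearly every possible combination has never been given to anybody.

The usual positivity assumption cannot help her, because the least likely of $2^T$ cells has probability at most $2^{-T}$. Yet a main effect compares two particular cells: one drug alone, and no drug at all. It has to be extrapolated from the cells that were seen, and the question is how much information the extrapolation costs.

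\citet{sarti} models each main effect and interaction by its own forest. Theorem~1 of that paper states that, for fixed $T$ and under positivity of every cell, all components contract at the rate $n^{-\alpha/(2\alpha+d)}(\log n)^\kappa$, where $d$ is the number of covariates and $\alpha$ is the smoothness of the roughest component. The regime $T\to\infty$, with a sparsity prior on the interaction lattice, is listed there as open. Existing contraction results for high-dimensional varying-coefficient forests do not settle it, since their restricted-eigenvalue conditions assume that the cost of extrapolation is bounded.

We determine this cost. Our results are:
(i)~a dimension-free overlap inequality with the sharp exponent $\gamma=\max\{2,\log_2(1/\eta)\}$ (Theorem~\ref{thm:overlap});
(ii)~simultaneous contraction of all components, with $T$ as large as $\exp(n^{c})$ and no bound on the interaction order beyond that implied by heredity (Theorem~\ref{thm:contract} and Corollary~\ref{cor:rate});
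(iii)~matching lower bounds in $n$, in the sparsity and in the order (Theorem~\ref{thm:lower}); and
(iv)~an extension of the independent-forest prior to growing $T$ (Proposition~\ref{prop:forest}).
In short, the effective sample size for a main effect is $n/s^\gamma$, whatever $T$ is in this range. The sharp rates in (ii) are for a new tree prior with pruned draws, and we do not claim them for the sampler of \citet{sarti}. Table~\ref{tab:pos} gives the comparison.

\begin{table}[H]\centering\small
\caption{The closest earlier results.}\label{tab:pos}
\begin{tabular}{@{}p{3.5cm}p{5.8cm}p{5.8cm}@{}}
\toprule
Work & What it proves & What is proved here\\
\midrule
\citet{sarti} & fixed $T$; every cell populated; roughest component's rate, with logarithms & exponentially large $T$; almost all cells empty; exact componentwise rates\\
\citet{gbd,gd} & sparse varying coefficients; restricted eigenvalue bounded below; near-minimax joint rate & conditioning derived from overlap and allowed to degenerate; sharp dependence on sparsity\\
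\citet{km} & coefficient recovery for bounded-degree polynomials under dependent laws & any degree; no dependence on $T$; optimal exponent\\
\citet{chkifa,migliorati} & supremum bounds on hereditary spaces for product measures on intervals & dependent laws on the cube, with a transition at $\eta=1/4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
The factorial model extends the Bayesian causal forest of \citet{hahn}, and its existing theory rests on the single-forest results of \citet{rockova} and \citet{linero}. It is a varying-coefficient model whose regressors are products of treatment indicators. For sparse models of that kind, \citet{klopp} give minimax rates, and \citet{gbd} and \citet{gd} give posterior contraction for tree ensembles, all under eigenvalue conditions on the design. Heredity priors for interactions go back to \citet{chipman}.

For a single treatment it is known that a smooth effect can be estimated faster than a rough prognostic function; see \citet{kennedy} and, more recently, \citet{liu} and \citet{hou}. We do not claim that phenomenon as new. Recent work on many treatments includes \citet{kramer}, on treatments with many levels, and \citet{nakamura}, on inference for factorial effect modifiers. The threshold $\alpha=d/4$ for root-$n$ estimation of a residual variance is also known in closely related models \citep{shen,aronow}.

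Our positivity condition is the $\delta$-unbiasedness of \citet{km}, imposed given the covariates, and isolating a coefficient by conditioning on the other variables follows their approach. Bounds on the supremum of a polynomial by a power of the size of its hereditary support, proved by induction on the variables, are due to \citet{chkifa} and \citet{migliorati}. Their proofs use the orthogonal basis of a product measure. The product case of Theorem~\ref{thm:overlap} is a binary version of their argument; the dependent case is new to our knowledge. Uniform stability of least squares over unknown hereditary supports follows \citet{cmn}.

The prior combines familiar devices. We use the $g$-prior of \citet{zellner}, with model weights calibrated to a selection criterion as in \citet{george}, close to the minimal penalty of \citet{birge}. Applying a map to conjugate draws is the projection or immersion posterior of \citet{lin} and \citet{wang}. Our map is Lepski's rule \citep{lepski}.

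\section{The sparse factorial model}
We observe i.i.d.\ triples $(\by_i,\bZ_i,\bx_i)\in\R^q\times\{0,1\}^T\times[0,1]^d$, $i\le n$. Put $D^S(\bz)=\prod_{t\in S}z_t$ for $S\subseteq[T]$. A nonempty family $\cA$ of such sets is \emph{hereditary} if it contains every subset of each of its members. Write $\cV(\cA)=\operatorname{span}\{D^S:S\in\cA\}$. The model is
\begin{equation}\label{eq:model}
\by_i=m(\bZ_i,\bx_i)+\bm\varepsilon_i,\qquad
m(\bz,\bx)=\sum_{S\in\cA}D^S(\bz)\beta_S(\bx),\qquad \bm\varepsilon_i\sim\N_q(\bm0,\Sig),
\end{equation}
with $\cA$ hereditary and unknown. The full lattice and the order-$r$ truncations of \citet{sarti} are special cases.

A \emph{target} $a$ is either a set $S$ or a cell $\bz$. For a function $f$ of the treatments, and possibly of $\bx$, let $f^S$ be its coefficient of $D^S$ and $f^{\bz}$ its value at $\bz$. Thus $m^S=\beta_S$, and $m^{\bz}$ is the response surface in cell $\bz$. We write $|\cdot|$ for the Euclidean norm and $\|f\|_n^2=n^{-1}\sum_i|f(\bZ_i,\bx_i)|^2$. The norm $\|\cdot\|$ is the Lebesgue $L_2$ norm for functions of $\bx$ and the operator norm for matrices.

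\subsection{One conjugate prior over the lattice}\label{sec:prior}
Fix an integer $R\ge1$ and a number $\Gamma\ge2$. Choose a budget $K$ for the number of components and a sparsity penalty $\omega\ge0$; both may depend on $n$. Put $\ell=\log(nT)$.

Let $\cP_j$ consist of the functions that are polynomials of degree less than $R$ on each dyadic cube of side $2^{-j}$. These are complete dyadic trees with polynomial leaves. Let $N_j=\dim\cP_j=\binom{R-1+d}{d}2^{jd}$, and let $Q_j$ be the $L_2$ projection onto $\cP_j$, applied coordinatewise. Let $\bar J$ be the largest integer with
\begin{equation}\label{eq:cap}
K^{\Gamma+1}\ell^2\,2^{\bar Jd}\le n .
\end{equation}

A \emph{model} is a pair $M=(\cA,J)$ with $\cA$ hereditary, $|\cA|\le K$ and $0\le J\le\bar J$. Under $M$ each coordinate of $m$ lies in $W_M=\cV(\cA)\otimes\cP_J$, a space of dimension $p_M=|\cA|N_J$. Let $X_M$ be its design matrix, $H_M$ its hat matrix and $\Theta$ the $p_M\times q$ matrix of coefficients. We discard $M$ unless $X_M$ has rank $p_M<n$. Given the design, with $g=n^2$ and fixed $\nu>q-1$ and $\Psi\succ0$, the prior is
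\begin{gather*}
\Sig\sim\IW(\nu,\Psi),\qquad
\operatorname{vec}\Theta\mid\Sig,M\sim\N\big(\bm0,\;\Sig\otimes g(X_M^\top X_M)^{-1}\big),\\
\Pi(M)\propto(1+g)^{qp_M/2}(n-p_M)^{q(n+\nu)/2}\exp\big(-K\ell\,2^{Jd/2}-\omega|\cA|\big).
\end{gather*}
Let $Y$ be the $n\times q$ outcome matrix, $\zeta=g/(1+g)$ and $U_M=\Psi+Y^\top(I-\zeta H_M)Y$. The marginal likelihood is proportional to $(1+g)^{-qp_M/2}(\det U_M)^{-(n+\nu)/2}$, so
\begin{equation}\label{eq:post}
\Pi(M\mid\text{data})\propto\det\Big(\frac{U_M}{n-p_M}\Big)^{-(n+\nu)/2}\exp\big(-K\ell\,2^{Jd/2}-\omega|\cA|\big).
\end{equation}
Given $M$ and the data, $\Sig\sim\IW(n+\nu,U_M)$. Given also $\Sig$, a posterior draw is
\begin{equation}\label{eq:draw}
m=\zeta\,L_MY+\zeta^{1/2}L_M(E'\Sig^{1/2}),
\end{equation}
where $L_M:\R^n\to W_M$ is the least-squares map, applied by columns, and $E'$ is an independent $n\times q$ standard Gaussian matrix.

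\subsection{Pruning the draws}
Beyond the degrees-of-freedom correction, \eqref{eq:post} charges only for the square root of the number of leaves. It therefore selects deep trees. This is deliberate, because extrapolation amplifies the smoothing bias of all the other components. The excess variance is then removed target by target.

For a draw $(M,\Sig,m)$ and a target $a$, define the leverage and the thresholds
\[
\Lambda_{M,a}=\sup_{0\ne f\in W_M}\frac{\|f^a\|^2}{\|f\|_n^2},\qquad
t_j=3\Big(\frac{\|\Sig\|\Lambda_{M,a}}{n}\Big)^{1/2}\big\{(qN_j)^{1/2}+3(K\ell)^{1/2}\big\}.
\]
Let $\hat\jmath$ be the smallest $j\in\{0,\dots,J\}$ such that $\|(Q_{j'}-Q_j)m^a\|\le2t_{j'}$ for all $j<j'\le J$. We report
\[
\tilde m^a=Q_{\hat\jmath}\,m^a,\qquad \tilde\beta_S=\tilde m^S,\qquad \tilde\Sig=\frac{n}{n-p_M}\Sig .
\]
These depend only on the parameters and the design, so their laws under \eqref{eq:post}--\eqref{eq:draw} are ordinary marginal posteriors. No propensity is estimated.

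\section{Overlap and large-sample theory}\label{sec:theory}
The quantities $T,s,K,\omega$ and the true law $P_0$ may vary with $n$. All other parameters in the prior and the assumptions are fixed, and $C,c$ denote positive constants depending only on them.

\subsection{Stable identification}
\begin{assumption}[Consistency and unconfoundedness]\label{as:causal}
The potential outcomes satisfy $\by_i=\by_i(\bZ_i)$ and are independent of $\bZ_i$ given $\bx_i$.
\end{assumption}
Call a law $P$ on $\{0,1\}^T$ \emph{$\eta$-balanced} if $\eta P(\bz)\le(1-\eta)P(\bz')$ whenever $\bz$ and $\bz'$ differ in one coordinate. Equivalently, each coordinate equals one with probability in $[\eta,1-\eta]$ given the others. Marginals and conditionals of such a law are again $\eta$-balanced.
\begin{assumption}[One-at-a-time positivity]\label{as:pos}
For some $\eta\in(0,1/2)$, the law of $\bZ_i$ given $\bx_i$ is almost surely $\eta$-balanced.
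\end{assumption}
The propensities may be arbitrary measurable functions of $\bx$. If all cells have conditional probability at least $\pi_0$, the assumption holds for any $\eta<\pi_0$. Unlike $\pi_0$, however, $\eta$ can stay fixed as $T$ grows. Marginal positivity would not suffice, since it allows $Z_1=Z_2$.

Every cell has positive probability, so the M\"obius formula of \citet[Proposition~2]{sarti} identifies the components as causal effects. The next theorem shows that the identification is stable even when those probabilities are exponentially small. Define
\begin{equation}\label{eq:V}
\gamma=\max\{2,\log_2(1/\eta)\},\qquad V_{\bz}(s)=s^\gamma,\qquad
V_S(s)=\frac{s^\gamma}{\{2^\gamma\eta(1-\eta)\}^{|S|}} .
\end{equation}
Note that $s^\gamma\le V_S(s)\le2^{|S|}s^\gamma$.

\begin{theorem}[Sharp overlap inequality]\label{thm:overlap}
\textup{(a)} Let $P$ be $\eta$-balanced and let $\cA$ be hereditary with $|\cA|\le s$. For every $f\in\cV(\cA)$ and every target $a$,
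\[
(f^a)^2\le V_a(s)\,\E_Pf^2 .
\]
\textup{(b)} If $T\ge s\ge2^{|S|}$, there are such $P,\cA,f$ with $f^S=1$, all coefficients of $f$ in $[-1,1]$, and $\E_Pf^2\le C/V_S(s)$. If $\eta\le1/4$ and $s$ is a power of two, equality holds in \textup{(a)} for this example.

\noindent\textup{(c)} For product laws, \textup{(a)} and \textup{(b)} hold with $\gamma=\log_2(1/\eta)$ in the definition of $V_a$.
\end{theorem}

\begin{proof}[Proof of the upper bounds]
We begin with cells. If $\eta>1/4$ then $P$ is also $1/4$-balanced, so we may assume that $\eta=2^{-\gamma}$ with $\gamma\ge2$. The substitution $z_t\mapsto1-z_t$ preserves balance and, by heredity, preserves $\cV(\cA)$. It is therefore enough to show that $f(\bm0)=1$ implies $\E_Pf^2\ge|\cA|^{-\gamma}$. We use induction on $T$, the case $T=0$ being trivial.

Let $\cA^-=\{S\in\cA:T\notin S\}$ and $\cA^+=\{S\setminus\{T\}:T\in S\in\cA\}$, of sizes $s_0$ and $s_1$. If $s_1=0$, apply the induction hypothesis to the marginal law. Otherwise both families are hereditary and $\cA^+\subseteq\cA^-$, so $r=s_1/s_0\in(0,1]$. Write $f=f_0+z_Th$. Then $h\in\cV(\cA^+)$, and $f_t:=f_0+th\in\cV(\cA^-)$ for every real $t$. Put
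\[
p=P(z_T=1),\quad u=-h(\bm0),\quad w=2u-u^2,\quad G=s_0^\gamma\,\E_Pf^2,\quad \vartheta=1-(1+r)^{-\gamma}.
\]
Since $|\cA|=s_0(1+r)$, we must show that $G\ge1-\vartheta$.

(i) \emph{Two lower bounds.} Applying the induction hypothesis given $z_T=0$ and given $z_T=1$,
\begin{equation}\label{eq:first}
G\ge(1-p)+p(1-u)^2=1-pw .
\end{equation}
Next let $\E_1$ denote expectation given $z_T=1$. Balance gives $P(\bz',0)\ge\eta P(\bz',1)/(1-\eta)$, hence
\[
\E_Pf^2\ge\frac p{1-\eta}\,\E_1\{\eta f_0^2+(1-\eta)f_1^2\}
=\frac p{1-\eta}\,\E_1f_{1-\eta}^2+p\eta\,\E_1h^2 .
\]
Apply the induction hypothesis to $f_{1-\eta}$ and to $h$. With $b=(1-\eta)^{-1}+\eta(r^{-\gamma}-1)u^2$, this yields
\begin{equation}\label{eq:second}
G\ge p\Big[\frac{\{1-(1-\eta)u\}^2}{1-\eta}+\eta r^{-\gamma}u^2\Big]=p(b-w).
\end{equation}

(ii) \emph{A scalar inequality.} We claim that $w\le\vartheta b$. The difference is the quadratic
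\[
\vartheta b-w=\{1+\vartheta\eta(r^{-\gamma}-1)\}u^2-2u+\vartheta/(1-\eta).
\]
It is nonnegative for all $u$ if $\vartheta+\vartheta^2\eta(r^{-\gamma}-1)\ge1-\eta$. As $\eta=2^{-\gamma}$, this condition reads
\begin{equation}\label{eq:scalar}
1+\vartheta^2(r^{-\gamma}-1)\ge\{2/(1+r)\}^\gamma .
\end{equation}
Let $\vartheta_2=1-(1+r)^{-2}\le\vartheta$. Let $X$ equal $1/r$ with probability $\vartheta_2^2$ and $1$ otherwise. Then
\[
\E X^2=1+\frac{(2+r)^2(1-r)}{(1+r)^3}=\frac{5+3r}{(1+r)^3}\ge\frac4{(1+r)^2}.
\]
The left side of \eqref{eq:scalar} is at least $\E X^\gamma\ge(\E X^2)^{\gamma/2}$, which proves the claim.

(iii) \emph{Combination.} If $pw\le\vartheta$, then \eqref{eq:first} gives $G\ge1-\vartheta$. If $pw>\vartheta$, then \eqref{eq:second} and the claim give $G\ge pw(1-\vartheta)/\vartheta\ge1-\vartheta$. This completes the induction.

(iv) \emph{Product laws.} Now let $P$ be a product and $\gamma=\log_2(1/\eta)>1$. Here $\E_Pf^2=\E f_p^2+p(1-p)\E h^2$. The induction hypothesis and the Cauchy--Schwarz inequality give
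\[
G\ge(1-pu)^2+p(1-p)r^{-\gamma}u^2\ge\{1+pr^\gamma/(1-p)\}^{-1}.
\]
The function $y\mapsto(y+1)^\gamma-y^\gamma$ is increasing, so $p/(1-p)\le2^\gamma-1\le(1/r+1)^\gamma-r^{-\gamma}$. Hence $G\ge(1+r)^{-\gamma}$ again.

(v) \emph{Coefficients.} Return to the original $\eta$ and use induction on $|S|$. The case $S=\varnothing$ is the cell $\bm0$. For $\varnothing\ne S\in\cA$, relabel so that $T\in S$. The conditional variance of $f$ given the other coordinates is at least $\eta(1-\eta)h^2$, so $\E_Pf^2\ge\eta(1-\eta)\E_Ph^2$. Also $f^S=h^{S\setminus\{T\}}$ and $|\cA^+|\le s/2$. The result follows from $V_{S\setminus\{T\}}(s/2)=\eta(1-\eta)V_S(s)$.
\end{proof}

The extremal examples are in Appendix~\ref{app:sharp}. Comparing (a) with (c), dependence among the treatments leaves the worst-case exponent unchanged when $\eta\le1/4$ and raises it to $2$ when $\eta>1/4$. Heredity cannot be dropped: under the uniform law the single term $D^{[T]}$ has maximum $1$ and mean square $2^{-T}$.

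\subsection{Posterior contraction}
Let $\cH^\alpha(B)$ be the H\"older ball of $\R^q$-valued functions on $[0,1]^d$ whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $B$, those of that order being $(\alpha-\lceil\alpha\rceil+1)$-H\"older with constant $B$.
\begin{assumption}[Heredity and smoothness]\label{as:smooth}
The true surface $m_0$ has the form \eqref{eq:model} with a hereditary family $\cA_0$ of size at most $s$. Every component $\beta_{S,0}$ lies in $\cH^\alpha(B)$, where $0<\alpha\le R$.
\end{assumption}
\begin{assumption}[Noise and design]\label{as:noise}
The errors are $\N_q(\bm0,\Sig_0)$ and independent of $(\bZ_i,\bx_i)$, with $c_\Sig I\preceq\Sig_0\preceq C_\Sig I$ for some $0<c_\Sig<C_\Sig$. The covariate density lies between two positive constants.
\end{assumption}

\begin{theorem}[Contraction]\label{thm:contract}
Let Assumptions~\textup{\ref{as:causal}--\ref{as:noise}} hold, with $s\le K$ and $\Gamma\ge\gamma$; if $K$ is bounded, any $\Gamma\ge2$ is allowed. Put
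\[
\delta_n=K\Big\{\Big(\frac\ell n\Big)^{\frac{2\alpha}{4\alpha+d}}+\Big(\frac{K^{\Gamma+1}\ell^2}{n}\Big)^{\frac\alpha d}\Big\},\qquad
\rho_n^2=\delta_n^2+\frac{s\omega}n,\qquad
k=\min\Big\{K,\;s+\frac{n\delta_n^2}{\omega}\Big\},
\]
with $k=K$ if $\omega=0$. Suppose that $\rho_n\to0$, and let $r_n\to\infty$. Then the posterior probability of the following event tends to one in $P_0$-probability. For every target $a$ and every $\alpha_a\in[\alpha,R]$ such that $m_0^a\in\cH^{\alpha_a}(B)$,
\begin{equation}\label{eq:main}
\|\tilde m^a-m_0^a\|+\|\tilde m^a-m_0^a\|_n\le
C\Big\{\Big(\frac{V_a(k)}n\Big)^{\frac{\alpha_a}{2\alpha_a+d}}+V_a(k)^{1/2}\rho_n\Big\},
\end{equation}
and $\|\tilde\Sig-\Sig_0\|\le r_nn^{-1/2}+C\rho_n^2$.
\end{theorem}

The proof is in Appendices~\ref{app:design}--\ref{app:contract} and has three steps. Theorem~\ref{thm:overlap} is first transferred to the observed design, uniformly over supports. The posterior \eqref{eq:post} is then shown to select models with $O(k)$ components and prediction bias $O(\rho_n)$; it need not recover $\cA_0$, and no minimum signal strength is required. Finally, pruning balances bias and variance for each target.

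Put $\theta=\min\{2\alpha/(4\alpha+d),\,\alpha/d\}$. This always exceeds $\alpha/(2\alpha+d)$, and the gap absorbs the second term of \eqref{eq:main}.

\begin{corollary}[Exact rates with exponentially many treatments]\label{cor:rate}
Let Assumptions~\textup{\ref{as:causal}--\ref{as:noise}} hold, with $s,K,\Gamma$ as in Theorem~\ref{thm:contract}. Fix $\bar\alpha\in[\alpha,R]$ and $\theta'$ with $\bar\alpha/(2\bar\alpha+d)<\theta'<\theta$; the choice $\bar\alpha=\alpha$ is always possible. There is $c_0>0$ such that the following holds whenever $K\le n^{c_0}$ and $\log T\le n^{c_0}$. Simultaneously for all $S$ and $\alpha_S\in[\alpha,\bar\alpha]$ with $\beta_{S,0}\in\cH^{\alpha_S}(B)$, the posterior of $\tilde\beta_S$ contracts in both norms at the rate
\[
\Big(\frac{V_S(K)}n\Big)^{\frac{\alpha_S}{2\alpha_S+d}}\quad\text{if }\omega=0,
\qquad\qquad
\Big(\frac{V_S(s)}n\Big)^{\frac{\alpha_S}{2\alpha_S+d}}\quad\text{if }\omega=n^{1-2\theta'}.
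\]
\end{corollary}
\begin{proof}
If $2^{|S|}>K$, both $\tilde\beta_S$ and $\beta_{S,0}$ vanish. Otherwise $1\le V_S(k)\le K^{\gamma+1}$, so the first term of \eqref{eq:main} is at least $n^{-\bar\alpha/(2\bar\alpha+d)}$. For small $c_0$ and large $n$ we have $\delta_n\le n^{-\theta'}$. For either choice of $\omega$ the second term is then at most $(2K^{\gamma+2})^{1/2}n^{-\theta'}$, which is smaller than the first if $c_0$ is small enough. For the second choice, $n\delta_n^2\le\omega$ and so $k\le2s$.
\end{proof}

The first choice uses no knowledge of the smoothness, and it gives the optimal rate when $K$ is of the order of $s$. The second adapts to every $s\le K$ and to a range of smoothness determined by $\theta'$.

For fixed $T$, take $K=2^T$ and $\omega=0$. Every component, and hence the surface $\sum_SD^S\tilde\beta_S$, then contracts at the rate of \citet{sarti} without the logarithm. Smoother components contract faster; for example, if $\alpha\ge d/4$, each component with $\alpha_S<2\alpha$ and $\alpha_S\le R$ attains its own rate. The covariance contracts at rate $n^{-1/2}$ if $\alpha>d/4$, and at rate $n^{-1/2}\log n$ if $\alpha=d/4$.

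\subsection{Optimality}
\begin{theorem}[Lower bounds]\label{thm:lower}
Below, infima are over all estimators and suprema are over the laws satisfying Assumptions~\textup{\ref{as:causal}--\ref{as:noise}}.

\noindent\textup{(a)} Let $T\ge s\ge2^{|S|}$ and $V_S(s)/n\to0$. Fix $\alpha_S\in[\alpha,R]$ and require also that $\beta_{S,0}\in\cH^{\alpha_S}(B)$. Then
\[
\liminf_n\ \inf_{\hat\beta}\ \sup_{P_0}\
P_0\Big\{\|\hat\beta-\beta_{S,0}\|\ge c\,\big(V_S(s)/n\big)^{\frac{\alpha_S}{2\alpha_S+d}}\Big\}>0 .
\]
This holds even if $\cA_0$, $\Sig_0$ and the law of $(\bZ,\bx)$ are known.

\noindent\textup{(b)} For any $T$ and $s\ge1$,
\[
\liminf_n\ \inf_{\hat\Sig}\ \sup_{P_0}\
P_0\Big\{\|\hat\Sig-\Sig_0\|\ge\tfrac12\,n^{-\frac{4\alpha}{4\alpha+d}}(\log n)^{-2}\Big\}\ge\tfrac12 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The upper bounds hold along every sequence of true laws, so part (a) shows that $(V_S(s)/n)^{\alpha_S/(2\alpha_S+d)}$ is the minimax rate in the range of Corollary~\ref{cor:rate} when $T\ge s\ge2^{|S|}$. Part (b) is a Gaussian version of known variance lower bounds. It shows that the near-root-$n$ rate for $\Sig$ stated by \citet{sarti} cannot hold uniformly when $\alpha<d/4$.

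If the treatments are independent given the covariates, the same proofs can use Theorem~\ref{thm:overlap}(c). Theorems~\ref{thm:contract} and~\ref{thm:lower} and Corollary~\ref{cor:rate} then hold with $\gamma=\log_2(1/\eta)$, for the same prior.

\subsection{Independent forests without pruning}
The overlap inequality also applies to priors of the original form. Let $\Pi'$ draw $\cA$ uniformly from the hereditary families of size at most $K$, independent forests $\beta_S\sim\Pi_S$ for $S\in\cA$, and $\Sig$ from a fixed inverse-Wishart law restricted to the band in Assumption~\ref{as:noise}. We assume single-forest conditions of the kind invoked by \citet{sarti}, for some $\varepsilon_n>0$ and $\kappa\ge0$:
\begin{itemize}
\item[(F1)] $\Pi_S(\sup_{\bx}|\beta_S-\beta_{S,0}|\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$ for every $S\in\cA_0$.
\item[(F2)] For every $S$ and every $u\in[n\varepsilon_n^2,n]$, some set of $\Pi_S$-probability at least $1-e^{-u}$ is covered by $\exp\{u(\log n)^{2\kappa}\}$ balls of $L_2$ radius $\varepsilon_n$.
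\end{itemize}

\begin{proposition}[Forests on a growing lattice]\label{prop:forest}
Let Assumptions~\textup{\ref{as:causal}--\ref{as:noise}}, \textup{(F1)} and \textup{(F2)} hold with $s\le K$. If $\bar\varepsilon_n=\{K^{3/2}\varepsilon_n+K(\ell/n)^{1/2}\}(\log n)^\kappa\to0$, then in $P_0$-probability
\[
\Pi'\Big(\big\|\min\{1,\max_{\bz}|m^{\bz}-m_0^{\bz}|\}\big\|>CK^{\gamma/2}\bar\varepsilon_n\ \Big|\ \text{data}\Big)\to0 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:forest}. For bounded $K$, all $2^T$ cell surfaces thus contract at the single-forest rate plus $(\log T/n)^{1/2}$, up to logarithms in $n$ and in a truncated norm. By M\"obius inversion the same holds for $\beta_S$, with an extra factor $2^{|S|}$.

\section{Discussion}
Factorial effects can be learned without populating the factorial design. Under heredity it is enough that each treatment could have been switched on its own, and the loss of information is then a power of the number of active effects. The worst case has two sources. When overlap is weak, a complete interaction among $\log_2s$ treatments can hide in one rare cell. When overlap is strong, dependence can hold the number of treatments received almost constant, so that the main effects are nearly collinear with the prognostic term.

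There are three limitations. First, the sharp rate requires $s$ and $\log T$ to be at most a small power of $n$. Theorem~\ref{thm:contract} gives a bound beyond that range, but we do not know the minimax rate there, and we do not claim that its second term is optimal. Second, the prior adapts fully to smoothness when the order of $s$ is known, and fully to $s$ over a range of smoothness; full adaptation to both at once remains open. Third, we have assumed isotropic smoothness and have not studied the cost of sampling the support from \eqref{eq:post}.

\begin{thebibliography}{99}\small
\bibitem[Aronow and Lopatto(2026)]{aronow} P.~M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
\bibitem[Birg\'e and Massart(2007)]{birge} L. Birg\'e and P. Massart. Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields}, 138, 2007.
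\bibitem[Chipman(1996)]{chipman} H. Chipman. Bayesian variable selection with related predictors. \emph{Canad. J. Statist.}, 24, 1996.
\bibitem[Chkifa et~al.(2015)]{chkifa} A. Chkifa, A. Cohen, G. Migliorati, F. Nobile and R. Tempone. Discrete least squares polynomial approximation with random evaluations: application to parametric and stochastic elliptic PDEs. \emph{ESAIM Math. Model. Numer. Anal.}, 49, 2015.
\bibitem[Cohen et~al.(2017)]{cmn} A. Cohen, G. Migliorati and F. Nobile. Discrete least-squares approximations over optimized downward closed polynomial spaces in arbitrary dimension. \emph{Constr. Approx.}, 45, 2017.
\bibitem[George and Foster(2000)]{george} E.~I. George and D.~P. Foster. Calibration and empirical Bayes variable selection. \emph{Biometrika}, 87, 2000.
\bibitem[Ghosal and van~der Vaart(2001)]{gv} S. Ghosal and A.~W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.}, 29, 2001.
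\bibitem[Ghosh et~al.(2025)]{gbd} S. Ghosh, S. Bhogale and S.~K. Deshpande. Fitting sparse high-dimensional varying-coefficient models with Bayesian regression tree ensembles. arXiv:2510.08204, 2025.
\bibitem[Ghosh and Deshpande(2026)]{gd} S. Ghosh and S.~K. Deshpande. Multivariate varying-coefficient BART with graphical horseshoe priors. arXiv:2606.29114, 2026.
\bibitem[Hahn et~al.(2020)]{hahn} P.~R. Hahn, J.~S. Murray and C.~M. Carvalho. Bayesian regression tree models for causal inference: regularization, confounding, and heterogeneous effects. \emph{Bayesian Anal.}, 15, 2020.
\bibitem[Hou and Li(2026)]{hou} Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.
\bibitem[Kennedy et~al.(2024)]{kennedy} E.~H. Kennedy, S. Balakrishnan, J.~M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.}, 52, 2024.
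\bibitem[Klivans and Meka(2017)]{km} A.~R. Klivans and R. Meka. Learning graphical models using multiplicative weights. \emph{Proc. FOCS}, 2017.
\bibitem[Klopp and Pensky(2015)]{klopp} O. Klopp and M. Pensky. Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. \emph{Ann. Statist.}, 43, 2015.
\bibitem[Kramer et~al.(2026)]{kramer} P. Kramer, E.~H. Kennedy and I.~M. Opper. Causal inference with high-dimensional treatments. arXiv:2602.21423, 2026.
\bibitem[Laurent and Massart(2000)]{lm} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem[Lepski et~al.(1997)]{lepski} O.~V. Lepski, E. Mammen and V.~G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. \emph{Ann. Statist.}, 25, 1997.
\bibitem[Lin and Dunson(2014)]{lin} L. Lin and D.~B. Dunson. Bayesian monotone regression using Gaussian process projection. \emph{Biometrika}, 101, 2014.
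\bibitem[Linero and Yang(2018)]{linero} A.~R. Linero and Y. Yang. Bayesian regression tree ensembles that adapt to smoothness and sparsity. \emph{J. R. Stat. Soc. B}, 80, 2018.
\bibitem[Liu and Neykov(2026)]{liu} S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.
\bibitem[Migliorati(2015)]{migliorati} G. Migliorati. Multivariate Markov-type and Nikolskii-type inequalities for polynomials associated with downward closed multi-index sets. \emph{J. Approx. Theory}, 189, 2015.
\bibitem[Nakamura and Emoto(2026)]{nakamura} T. Nakamura and R. Emoto. Debiased and simultaneous inference for heterogeneous factorial effect modifiers via residualized Walsh--Hadamard scores. arXiv:2609.37382, 2026.
\bibitem[Ro\v{c}kov\'a and van~der Pas(2020)]{rockova} V. Ro\v{c}kov\'a and S. van der Pas. Posterior concentration for Bayesian regression trees and forests. \emph{Ann. Statist.}, 48, 2020.
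\bibitem[Sarti(2026)]{sarti} D.~A. Sarti. Factorial multivariate Bayesian causal forests: heterogeneous main and interaction effects of multiple treatments on correlated outcomes. arXiv:2609.31332, 2026.
\bibitem[Shen et~al.(2020)]{shen} Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Tropp(2012)]{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wang and Ghosal(2023)]{wang} K. Wang and S. Ghosal. Coverage of credible intervals in Bayesian multivariate isotonic regression. \emph{Ann. Statist.}, 51, 2023.
\bibitem[Zellner(1986)]{zellner} A. Zellner. On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}. North-Holland, 1986.
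\end{thebibliography}

\appendix
\section{Appendix: proofs}
Constants may change from line to line, and in asymptotic statements $n$ is taken large.

\subsection{Extremal assignment laws}\label{app:sharp}
We prove the sharpness claims of Theorem~\ref{thm:overlap}. Put $s'=\lfloor s2^{-|S|}\rfloor$, so that $s'\ge s2^{-|S|-1}$ and $s'\ge1$. We take
\[
f(\bz)=\varphi(\bz_U)\prod_{t\in S}(z_t-\eta),
\]
where $U$ is disjoint from $S$ and $|U|\le s'-1$. There is room for $U$ because $|S|+s'-1\le s\le T$. The coordinates in $S$ are Bernoulli$(\eta)$ and those outside $S\cup U$ are fair coins. All of these are independent of one another and of $\bz_U$.

The polynomial $\varphi$ will have constant term $1$, coefficients in $[-1,1]$ and hereditary support of size at most $s'$. Then $f$ has hereditary support of size at most $s$ and coefficients in $[-1,1]$. Moreover $f^S=1$ and $\E f^2=\{\eta(1-\eta)\}^{|S|}\E\varphi^2$. It remains to arrange that $\E\varphi^2\le C(s')^{-\gamma}$.

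If $\gamma=\log_2(1/\eta)$, let $|U|=\lfloor\log_2s'\rfloor$ and $\varphi=\prod_{t\in U}(1-z_t)$, with independent Bernoulli$(1-\eta)$ coordinates. Then $\E\varphi^2=2^{-\gamma|U|}\le(2/s')^\gamma$. The law is a product, and $\E f^2=1/V_S(s)$ when $s$ is a power of two.

If $\gamma=2$, let $r=\lfloor(s'-1)/2\rfloor$ and $|U|=2r$. For $r=0$ take $\varphi=1$. Otherwise put $\lambda=(1-\eta)/\eta>1$ and $\sigma=\sum_{t\in U}z_t$, and take
\[
\varphi=1-\sigma/r,\qquad P(\bz_U)\propto\lambda^{-|\sigma-r|}.
\]
This law is $\eta$-balanced. Since $\binom{2r}{r\pm j}\le\binom{2r}r$, we have $P(|\sigma-r|=j)\le2\lambda^{-j}$. Hence $\E\varphi^2\le2r^{-2}\sum_{j\ge1}j^2\lambda^{-j}\le C(s')^{-2}$. \qed

\subsection{The overlap inequality on the observed design}\label{app:design}
In this and the next two subsections the hypotheses of Theorem~\ref{thm:contract} are in force. Since $\delta_n\to0$, we have $\bar J\ge0$. From \eqref{eq:cap} and the definition of $\delta_n$,
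\begin{equation}\label{eq:sizes}
K\ell\,2^{\bar Jd/2}\le n^{1/2},\qquad \max_Mp_M=o(n),\qquad K\ell\le n\delta_n^2 .
\end{equation}
Removing a maximal set from a hereditary family of size at least two leaves a hereditary family, and the removed set is a remaining set with one element added. There are therefore at most $\sum_{j=1}^K(KT)^{j-1}\le e^{K\ell}$ hereditary families of size at most $K$, and at most $e^{2K\ell}$ models.

\begin{lemma}[Uniform stability]\label{lem:design}
With probability tending to one, for every hereditary $\cA$ with $|\cA|\le K$, every $f\in\cV(\cA\cup\cA_0)\otimes\cP_{\bar J}$ and every target $a$,
\[
\tfrac12\E f^2\le\|f\|_n^2\le\tfrac32\E f^2,\qquad
\|f^a\|^2\le C\,V_a(|\cA|+s)\,\|f\|_n^2 .
\]
In particular, no model is discarded.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:overlap} given $\bx$ and integrate, to obtain $\|f^a\|^2\le CV_a(|\cA|+s)\E f^2$. So only the first pair of inequalities needs proof. Equivalence of norms for polynomials on a cube gives
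\[
f(\bz,\bx)^2\le C2^{\bar Jd}\|f^{\bz}\|^2\le C2^{\bar Jd}K^\gamma\,\E f^2\le L\,\E f^2,
\qquad L=Cn/(K\ell^2).
\]
Hence a basis $(\phi_j)$ of the space that is orthonormal in $L_2(P_0)$ satisfies $\sum_j\phi_j^2\le L$ everywhere, and has at most $L$ elements. By the matrix Chernoff inequality \citep[Theorem~1.1]{tropp}, the empirical Gram matrix of such a basis has an eigenvalue outside $[1/2,3/2]$ with probability at most $2Le^{-n/(10L)}$. Summing over $\cA$ gives at most $Cn\exp(K\ell-cK\ell^2)\to0$.
\end{proof}

Let $J^*$ be the largest $J\le\bar J$ with $2^{Jd}\le(n/\ell)^{2d/(4\alpha+d)}$, and put $M^*=(\cA_0,J^*)$. Then $K2^{-J^*\alpha}\le C\delta_n$. Replacing each $\beta_{S,0}$ by its Taylor polynomial on each leaf gives a surface $m^*$ with coordinates in $W_{M^*}$, and
\begin{equation}\label{eq:approx}
\max_a\sup_{\bx}|(m^*-m_0)^a(\bx)|\le C\delta_n,\qquad K\ell\,2^{J^*d/2}\le n\delta_n^2 .
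\end{equation}

\subsection{The posterior over models}\label{app:select}
Condition on a design for which Lemma~\ref{lem:design} holds. Write $Y\Sig_0^{-1/2}=F+E$, where $F$ is the mean and $E$ is standard Gaussian. Put
\[
\Omega=E^\top E/n,\qquad G_M=F^\top(I-H_M)F,\qquad b_M^2=\tr G_M,\qquad v_M=K\{(2^{Jd}\ell)^{1/2}+\ell\}.
\]
Up to constants, $b_M^2/n$ is the squared empirical distance from $m_0$ to the model $M$. By \eqref{eq:sizes}, $v_M\le2n^{1/2}$.

\begin{lemma}[Residual matrices]\label{lem:resid}
With probability tending to one, $\frac12I\preceq\Omega\preceq2I$ and, for all $M$,
\[
\tfrac12G_M-Cv_MI\ \preceq\ \Sig_0^{-1/2}U_M\Sig_0^{-1/2}-(n-p_M)\Omega\ \preceq\ \tfrac32G_M+Cv_MI .
\]
\end{lemma}
\begin{proof}
By \citet[Lemma~1]{lm}, $\Pr\{|\chi^2_p-p|>2(pt)^{1/2}+2t\}\le2e^{-t}$. By polarization, a fixed orthogonal projection $H$ of rank $p$ therefore satisfies $\|E^\top HE-pI\|\le C\{(pt)^{1/2}+t\}$ with probability at least $1-Ce^{-t}$. Let $H'_M$ project onto the column space of $F_M=(I-H_M)F$, which has dimension at most $q$. Apply the bound with $t=3K\ell$ to the identity and to all the $H_M$ and $H'_M$. With probability tending to one, $\|\Omega-I\|\le C(K\ell/n)^{1/2}\to0$ and, using $p_M\le n$,
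\[
\|E^\top H_ME-p_M\Omega\|\le Cv_M,\qquad \|E^\top H'_ME\|\le CK\ell\qquad\text{for all }M.
\]
The middle matrix in the lemma equals
\begin{multline*}
G_M+(F_M^\top E+E^\top F_M)+(p_M\Omega-E^\top H_ME)\\
+\Sig_0^{-1/2}\Psi\Sig_0^{-1/2}+(1+g)^{-1}(F+E)^\top H_M(F+E).
\end{multline*}
The last two terms are bounded, because $\tr\{(F+E)^\top(F+E)\}\le CnK^2\le Cg$. Finally $F_M^\top E=F_M^\top H'_ME$, so $\pm(F_M^\top E+E^\top F_M)\preceq\frac12G_M+2E^\top H'_ME$.
\end{proof}

\begin{lemma}[Small bias and few components]\label{lem:select}
On the event of Lemma~\ref{lem:resid}, the posterior gives probability at least $1-e^{-K\ell}$ to the models with $b_M^2\le Cn\rho_n^2$ and $|\cA|\le Ck$.
\end{lemma}
\begin{proof}
Let $\Delta_M$ be the middle matrix in Lemma~\ref{lem:resid}, and put
\[
A_M=\frac{\Omega^{-1/2}\Delta_M\Omega^{-1/2}}{n-p_M},\qquad \Phi_M=\frac{n+\nu}2\log\det(I+A_M).
\]
Then $\det\{U_M/(n-p_M)\}=\det(\Sig_0\Omega)\det(I+A_M)$. So \eqref{eq:post} is proportional to
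\[
w_M=\exp\big(-\Phi_M-K\ell\,2^{Jd/2}-\omega|\cA|\big).
\]
All eigenvalues of $A_M$ are at least $-e$, where $e=Cv_M/n\le1/2$, and the largest is at least $cb_M^2/n-e$. For $y\ge0$ we have $\log(1+y-e)\ge\log(1+y)-2e$. Also $\log\det(I+A_M)\le\tr A_M$. Hence
\[
c\min(b_M^2,n)-Cv_M\le\Phi_M\le C(b_M^2+v_M).
\]
Since $\ell\to\infty$, we have $Cv_M\le K\ell\,2^{Jd/2}+CK\ell$ for large $n$. Thus
\[
w_M\le\exp\{CK\ell-c\min(b_M^2,n)-\omega|\cA|\}.
\]
By \eqref{eq:approx}, $w_{M^*}\ge\exp(-Cn\delta_n^2-\omega s)$. There are at most $e^{2K\ell}$ models, and $K\ell\le n\delta_n^2$. For a large constant $C'$, the models that violate
\[
c\min(b_M^2,n)+\omega(|\cA|-s)\le C'n\delta_n^2
\]
therefore have total posterior probability at most $e^{-K\ell}$. For the others, $|\cA|\le Ck$ and $\min(b_M^2,n)\le Cn\rho_n^2$. As $\rho_n\to0$, this minimum equals $b_M^2$.
\end{proof}

\subsection{Posterior contraction: proof of Theorem~\ref{thm:contract}}\label{app:contract}
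It suffices to show that the event in the theorem has probability tending to one under the joint law of the data and one posterior draw. We work on the events of Lemmas~\ref{lem:design} and~\ref{lem:resid}, with $M$ as in Lemma~\ref{lem:select}. Write $V=V_a(k)$. Since $s\le k$, we have $V_a(|\cA|+s)\le CV$, and so $\Lambda_{M,a}\le CV$.

\medskip\noindent(i) \emph{Covariance.} By Lemma~\ref{lem:resid},
\[
\|U_M/(n-p_M)-\Sig_0\|\le C\{\|\Omega-I\|+(b_M^2+v_M)/n\}\le O_P(n^{-1/2})+C\rho_n^2 .
\]
We may write $\Sig=U_M^{1/2}W^{-1}U_M^{1/2}$, where $W$ is an independent standard Wishart matrix with $n+\nu$ degrees of freedom. As $W/n=I+O_P(n^{-1/2})$, the claim about $\tilde\Sig$ follows. Because $p_M=o(n)$, we may also assume that $\frac12\|\Sig_0\|\le\|\Sig\|\le2\|\Sig_0\|$.

\medskip\noindent(ii) \emph{Bias.} Split the draw \eqref{eq:draw} as $m=\bar m+\xi$, where
\[
\bar m=\zeta L_M(F\Sig_0^{1/2}),\qquad \xi=\zeta L_M(E\Sig_0^{1/2})+\zeta^{1/2}L_M(E'\Sig^{1/2}).
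\]
Then $\|\bar m-m_0\|_n\le Cb_Mn^{-1/2}+(1-\zeta)\|m_0\|_n\le C\rho_n$. Apply Lemma~\ref{lem:design} to each coordinate of $\bar m-m^*$, and use \eqref{eq:approx}. For every target this gives
\begin{equation}\label{eq:bias}
\|\bar m^a-m_0^a\|\le CV^{1/2}\rho_n .
\end{equation}

\medskip\noindent(iii) \emph{Noise.} For fixed $(M,a,j)$, the map $v\mapsto Q_j(L_Mv)^a$ from $\R^n$ to $L_2$ has rank at most $N_j$. Its norm is at most $(\Lambda_{M,a}/n)^{1/2}$, because $\|L_Mv\|_n\le n^{-1/2}|v|$. Gaussian concentration then gives
\[
\|Q_j(L_ME)^a\|\le(\Lambda_{M,a}/n)^{1/2}\big\{(qN_j)^{1/2}+3(K\ell)^{1/2}\big\}
\]
with probability at least $1-e^{-9K\ell/2}$, and likewise for $E'$. A model involves at most $K-1$ treatments, so its targets define at most $K+2^{K-1}\le2^K$ distinct nonzero maps. There are thus at most $e^{4K\ell}$ triples $(M,a,j)$ with $j\le\bar J$ to consider. By a union bound and (i), with probability tending to one,
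\begin{equation}\label{eq:noise}
\|Q_j\xi^a\|\le t_j\qquad\text{for all $a$ and all }j\le J .
\end{equation}

\medskip\noindent(iv) \emph{Pruning.} Fix $a$ and put $e_j=\|\bar m^a-Q_j\bar m^a\|$. This sequence is nonincreasing and $e_J=0$. Let $j_0\le J$ be the first index with $e_{j_0}\le t_{j_0}$. For $j_0<j'\le J$, \eqref{eq:noise} gives
\[
\|(Q_{j'}-Q_{j_0})m^a\|\le e_{j_0}+\|Q_{j'}\xi^a\|\le2t_{j'}.
\]
So $\hat\jmath\le j_0$, and by the definition of $\hat\jmath$,
\[
\|\tilde m^a-\bar m^a\|\le\|(Q_{j_0}-Q_{\hat\jmath})m^a\|+\|Q_{j_0}\xi^a\|+e_{j_0}\le4t_{j_0}.
\]
If $j\ge j_0$ then $t_{j_0}\le t_j$. If $j<j_0$ then $t_{j_0}\le2^{d/2}t_{j_0-1}\le2^{d/2}e_{j_0-1}\le2^{d/2}e_j$. Hence $t_{j_0}\le C(e_j+t_j)$ for every $j\ge0$.

By \eqref{eq:bias} and Taylor's theorem, $e_j\le C2^{-j\alpha_a}+CV^{1/2}\rho_n$. By \eqref{eq:sizes}, $t_j\le C(V2^{jd}/n)^{1/2}+CV^{1/2}\rho_n$. Therefore
\[
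\|\tilde m^a-m_0^a\|\le C\inf_{j\ge0}\big\{2^{-j\alpha_a}+(V2^{jd}/n)^{1/2}\big\}+CV^{1/2}\rho_n .
\]
If $V\le n$, take $2^j$ of the order of $(n/V)^{1/(2\alpha_a+d)}$. If $V>n$, take $j=0$ and use $\rho_n\ge n^{-1/2}$. This proves \eqref{eq:main} in the Lebesgue norm.

\medskip\noindent(v) \emph{Empirical norm.} The coordinates of $\tilde m^a-(m^*)^a$ lie in $\cP_{\bar J}$, where $\|\cdot\|_n\le C\|\cdot\|$ by Lemma~\ref{lem:design}. With \eqref{eq:approx}, this gives $\|\tilde m^a-m_0^a\|_n\le C\|\tilde m^a-m_0^a\|+C\delta_n$. \qed

\subsection{Lower bounds: proof of Theorem~\ref{thm:lower}}\label{app:lower}
In both parts $\bx$ is uniform and independent of $\bZ$, and only the first outcome coordinate is perturbed. The others are independent $\N(0,c_\Sig)$ noise.

(a) Take $P,\cA,f$ from Theorem~\ref{thm:overlap}(b), with $\bZ\sim P$ and $\Sig_0=c_\Sig I$. Put $V=V_S(s)$ and $1/h=\lceil(n/V)^{1/(2\alpha_S+d)}\rceil$. Let $\psi\ne0$ be smooth with support in $(0,1)^d$. For binary vectors $\sigma$ indexed by $j\in\{0,\dots,1/h-1\}^d$, set
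\[
m_\sigma(\bz,\bx)=f(\bz)\phi_\sigma(\bx),\qquad
\phi_\sigma(\bx)=c_1h^{\alpha_S}\sum_j\sigma_j\psi(\bx/h-j).
\]
The coefficients of $f$ lie in $[-1,1]$, so for small $c_1$ every component lies in $\cH^{\alpha_S}(B)\cap\cH^\alpha(B)$. The component indexed by $S$ is $\phi_\sigma$. The Kullback--Leibler divergence between any two of the sample laws is at most
\[
Cn\,c_1^2h^{2\alpha_S}\,\E_Pf^2\le Cc_1^2\,nh^{2\alpha_S}/V\le Cc_1^2h^{-d}.
\]
The Varshamov--Gilbert lemma supplies at least $2^{h^{-d}/8}$ vectors at pairwise Hamming distance at least $h^{-d}/8$. For these, $\|\phi_\sigma-\phi_{\sigma'}\|\ge cc_1h^{\alpha_S}$. For small $c_1$ the divergences are less than one tenth of the logarithm of their number, and Fano's inequality gives the claim \citep[Lemma~2.9 and Theorem~2.5]{tsybakov}.

(b) Let $\bZ$ be uniform, $h=n^{-2/(4\alpha+d)}$ and $v=h^{2\alpha}(\log n)^{-2}$. Choose a smooth $\psi$ supported in $[-1,1]^d$ with $\sum_{j\in\mathbb Z^d}\psi(\cdot-j)^2=1$. Under the first hypothesis, $m=0$ and the noise variance is $c_\Sig+v$. Under the second, the noise variance is $c_\Sig$ and
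\[
m(\bz,\bx)=v^{1/2}\sum_j\xi_j\psi(\bx/h-j),
\]
with independent standard Gaussian $\xi_j$. The H\"older norm of this function is $O_P\{v^{1/2}h^{-\alpha}(\log n)^{1/2}\}=o_P(1)$. Conditioning it to lie in $\cH^\alpha(B)$ thus changes the law of the data by $o(1)$ in total variation.

Without that conditioning, and given the design, the two outcome vectors are centred Gaussian with covariances $(c_\Sig+v)I$ and $(c_\Sig+v)I+vA$. Here $I+A$ is a correlation matrix, and $A_{ii'}=0$ unless $\bx_i$ and $\bx_{i'}$ are within $2h$ in each coordinate. Hence $\E\tr A^2\le Cn^2h^d$. The eigenvalues $y$ of $vA/(c_\Sig+v)$ are at least $-1/2$, and on that range $y-\log(1+y)\le y^2$. So the Kullback--Leibler divergence of the second law from the first is at most $Cv^2n^2h^d=C(\log n)^{-4}$. By Pinsker's inequality the total variation distance tends to zero, while the two covariance matrices differ by $v$. \qed

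\subsection{Independent forests: proof of Proposition~\ref{prop:forest}}\label{app:forest}
Let $d_H$ be the Hellinger distance between the laws of one observation, with the design law held at its true value. We use the following form of \citet[Theorem~2.1]{gv}, whose proof is uniform in the true law. Let $\tilde\varepsilon_n\le\bar\varepsilon_n\to0$ and $n\tilde\varepsilon_n^2\to\infty$. Suppose that the prior gives mass at least $e^{-C_1n\tilde\varepsilon_n^2}$ to the laws whose log-likelihood ratio has first and second moments at most $C_1\tilde\varepsilon_n^2$. Suppose also that some set of prior mass at least $1-e^{-5C_1n\tilde\varepsilon_n^2}$ has $d_H$-entropy $O(n\bar\varepsilon_n^2)$ at a radius $O(\bar\varepsilon_n)$. Then the posterior concentrates on $\{d_H\le C\bar\varepsilon_n\}$.

Take $\tilde\varepsilon_n=K\varepsilon_n+(K\ell/n)^{1/2}$, so that $\bar\varepsilon_n=K^{1/2}\tilde\varepsilon_n(\log n)^\kappa$. Both moments are $O(\tilde\varepsilon_n^2)$ when $\cA=\cA_0$, each component is uniformly within $\varepsilon_n$ of the truth, and $\|\Sig-\Sig_0\|\le n^{-1/2}$. By (F1) and the count in Appendix~\ref{app:design}, this event has prior mass at least $\exp(-K\ell-Kn\varepsilon_n^2-C\log n)$.

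Next apply (F2) with $u=C_2n\tilde\varepsilon_n^2$ and $C_2$ large. The resulting sieve omits mass at most $Ke^{-u}$. For a common support, $d_H\le C(\sum_S\|\beta_S-\beta_S'\|+\|\Sig-\Sig'\|)$. So the entropy of the sieve at radius $C\tilde\varepsilon_n$ is at most $K\ell+Ku(\log n)^{2\kappa}+C\log n\le Cn\bar\varepsilon_n^2$. Hence the posterior concentrates on $\{d_H\le C\bar\varepsilon_n\}$.

It remains to pass to the cells. Put $f=m-m_0$, $\bar f(\bx)=\max_{\bz}|f(\bz,\bx)|$ and $\chi(y)=1-e^{-y/(8C_\Sig)}$. The formula for the affinity of two Gaussian laws gives $d_H^2\ge\E\chi(|f|^2)$. By concavity, $\chi(|f|^2)\ge|f|^2\chi(\bar f^2)/\bar f^2$ wherever $\bar f>0$. Theorem~\ref{thm:overlap}, applied to each coordinate and the family $\cA\cup\cA_0$, gives $\E(|f|^2\mid\bx)\ge(2K)^{-\gamma}\bar f(\bx)^2$. Therefore
\[
\|\min(1,\bar f)\|^2\le C\,\E\chi(\bar f^2)\le C(2K)^\gamma d_H^2 ,
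\]
which completes the proof. \qed

\end{document}
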